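# Best Item Selection in Random-Order Streams under Adaptive Contamination

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much clean data a learner needs to select a good item from an adaptively contaminated stream. In the Byzantine secretary model, $k$ clean items arrive at independent uniform times and an adversary adds up to $n-k$ items. The learner must irrevocably accept one item that is at least as good as the $k$-th best clean item. Existing guarantees require the adversary to fix its items in advance. We let it react to the arrivals so far. For every fixed $k$, we show that the optimal success probability is $\Theta(1/\log^{(k-1)}n)$, where $\log^{(j)}$ is the $j$-fold logarithm. Uniformly in $k$, it equals $\max\{0,1-(\log^*n)/k\}+o(1)$. The algorithms run in polynomial time and use values only through comparisons. The converses hold for all algorithms, even when the clean values are i.i.d.

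## 1 Introduction

**Overview.** When items arrive in random order, a learner can estimate a threshold from a prefix of the stream and then select the best item with probability at least $1/e$ [1]. A single large outlier in the prefix defeats this rule. The Byzantine secretary model [3] asks what can be learned when only a few *green* items arrive at random and all other items, called *red*, are placed by an adversary. The learner does not see the colors.

That model fixes the red items before the green arrival times are drawn. An attacker who watches a stream has no such constraint. A shill bidder, for example, can follow a genuine bid with similar bids that obscure it. To our knowledge, the cost of this adaptivity was unknown, even for the standard benchmark of the second-best green item. Our contributions are as follows.

- We show that the optimal success probability for the standard benchmark is $\Theta(1/\log n)$. Each further green item adds exactly one iteration of the logarithm: three give $\Theta(1/\log\log n)$, four give $\Theta(1/\log\log\log n)$, and so on.
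- We find the exact asymptotic success probability when $k$ grows, namely $\max\{0,1-(\log^*n)/k\}$. Success with a fixed probability $1-\delta\in(0,1)$ therefore takes $(1+o(1))(\log^*n)/\delta$ green items.
- We show that adaptivity causes these losses. No fixed number of green items achieves against an adaptive adversary what two achieve against an oblivious one.

**Related Literature.** We first discuss robust selection, and then adaptivity in learning.

Without contamination, selecting one of the $k$ best items is a classical problem [2]. Bradac, Gupta, Singla and Zuzic [3] introduced the model studied here, following a model of bursty corruptions [5]. They showed that an increasing red sequence makes the best green item an unattainable benchmark. For the second-best green item, they proved that success probability $\Omega(1/\log^2n)$ is achievable. Argue, Gupta, Molinaro and Singla [4] improved this to $\Omega(1/\log n)$, and obtained an $\Omega(1/\log^*n)$ fraction of the benchmark in expected value. These guarantees concern oblivious adversaries. We know of no earlier converse that vanishes with $n$ when $k\ge2$. Our algorithms borrow three ideas from [3,4]: arguing that each stage either succeeds or learns, shrinking a candidate set logarithmically, and choosing at random among a few tentative selections. The adversary of [6] is adaptive, but can delay only a bounded number of items at a time.

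Contaminated bandits have been studied under several levels of adaptivity [7]. Adaptivity has little cost in batch statistical problems [8] and in smoothed online learning [9], in contrast to what we find here. The function $\log^*$ also governs private learning of thresholds [10,11], and our recursions resemble those for the interior point problem in [10]. Our forecaster uses multiplicative weights with sleeping experts [12] and is queried at a random time, as in selective prediction [13,14]. The converses use a discrete form of the decomposition of the exponential law in [15].

## 2 Selection under adaptive contamination

**Setting.** The adversary chooses the green values $g_1>\dots>g_k$. Their arrival times $\tau_1,\dots,\tau_k$ are then drawn independently and uniformly from $[0,1)$. The adversary also releases at most $n-k$ red items, and all values are distinct. The learner observes the value and time of each arrival and may accept one item, at the moment it arrives. It *succeeds* if that item, of either color, has value at least $\theta\triangleq g_k$.

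**Definition 2.1 (Adaptive adversary).** At time $0$ and after each arrival, an adaptive adversary may schedule a red item, specifying its value and a later time. It may use private coins and the full history, including colors. If a green item arrives first, the adversary may revise its choice. An *oblivious* adversary fixes all red items at time $0$.

**Definition 2.2 (Optimal success probability).** For $1\le k\le n$, let $p(n,k)$ be the supremum over learners of the infimum over adaptive adversaries of the success probability.

An adversary can simulate additional green items using red ones. Hence $p(n,k)$ is nondecreasing in $k$, and it also describes streams with more than $k$ green items and benchmark $g_k$.

**Key assumptions.**

(i) The learner knows $k$ and the bound $n\ge2$.

(ii) The adversary sees neither future green arrival times nor the learner's coins.

Since the game ends at acceptance, we generate the stream as if the learner never accepts. By (ii), this stream is independent of the learner's coins.

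We write $\log x=\max\{1,\log_2x\}$ and $\log^{(0)}n=n$, and let $\log^*n$ be the least $j$ with $\log^{(j)}n=1$. Also, $[m]=\{1,\dots,m\}$, and $|X|$ is the Lebesgue measure of a set of times $X$.

## 3 Selection algorithms

Our two algorithms share a sieve, a forecaster, and a sequence of shortlists. The sieve and the forecaster each take a list of at most $N$ values, an accuracy $\epsilon\in(0,1]$, and an integer

$$K\ge16\epsilon^{-2}\log(N+1).\tag{1}$$

**Sieve.** The sieve runs on a time interval with a fixed list $L$. The *rank* of a value $x$ is the number of elements of $L$ that are at most $x$. The interval is divided into $K$ equal periods. The state starts at $(a,d)=(-1,1)$ and changes by two rules.

- An arriving item of rank at least $a+d$ is *flagged*. Then $a$ is set to its rank and $d$ is doubled.
- At the end of each period, $d$ is replaced by $\max\{1,d/2\}$.

A value is *masked* while its rank lies strictly between $a$ and $a+d$. If an unmasked value arrives, then either it is flagged or an earlier flagged item has at least its rank.

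**Forecaster.** The forecaster proposes a threshold that some later item should meet. Its list may grow, and $L(t)$ denotes the values added strictly before $t$. Let $h=1/K$. To define the forecast $z(t)$, let $t_1<\dots<t_K$ be the points of $[0,1)$ congruent to $t$ modulo $h$. Let $M_i$ be the largest value arriving in $[t_i-h,t_i)$, with $\max\emptyset=-\infty$.

There are $N+1$ experts, each starting with weight $1$ and value $-\infty$. Each value added to the list is assigned to a new expert. Round $i$ uses $L(t_i)$ and proceeds as follows.

1. Call the experts with value at most $M_i$ *awake*.
2. Let $z(t_i)$ be the largest awake value $z$ such that the awake experts with value at least $z$ carry more than an $\epsilon/4$ fraction of the awake weight.
3. Multiply the weight of each awake expert with value above $z(t_i)$ by $1+\epsilon/4$.

Thus $z(t)$ depends only on the stream before $t$.

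**Shortlists.** Fix a depth $J$ and accuracies $\epsilon_1,\dots,\epsilon_J$. Set

$$N_1=n,\qquad K_j=\lceil16\epsilon_j^{-2}\log(N_j+1)\rceil,\qquad h_j=1/K_j,\qquad N_{j+1}=4K_j^2 .$$

The list $L_1$ receives every arriving value. For $j<J$, divide $[0,1)$ into $K_j$ equal slots. In the slot starting at $s$, run a fresh sieve with list $L_j(s)$ and parameter $K_j$. When it flags a value $x$, add to $L_{j+1}$ the *neighbors* of $x$. These are the largest element of $L_j(s)$ that is at most $x$ and the smallest that exceeds $x$, when they exist.

Then $L_{j+1}(t)\subseteq L_j(t)$, and Lemma 4.1 below gives $|L_j|\le N_j$. Let $z_j$ be the forecaster with list $L_j$ and parameters $(N_j,\epsilon_j,K_j)$.

**Algorithm 1 (Forecast-based selection).**

1. Draw $t$ uniformly from $[0,1)$ and maintain the shortlists until $t$.
2. Accept the first later item with value at least $\max_{j\le J}z_j(t)$.

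**Algorithm 2 (Sieve-based selection).** Here all accuracies equal $\epsilon$, and $1/\epsilon$ is an integer.

1. Draw $R$ uniformly from $[2K_J/\epsilon]$ and maintain the shortlists throughout.
2. Divide $[0,1)$ into slots of length $\epsilon$. In the slot starting at $s$, run a fresh sieve with list $L_J(s)$ and parameter $K_J$.
3. Accept the $R$-th item flagged in step 2, if there is one.

## 4 Performance guarantees

We begin with the converses. In both, the green values are i.i.d. uniform on an unknown interval of length one.

**Theorem 4.1 (Converse for few green items).** For all $1\le k\le n$,

$$p(n,k)\le\frac{144}{\log^{(k-1)}n}.$$

*Proof.* See Appendix A. ∎

Suppose the learner has $m$ candidates for the location of the green values. The adversary approaches that location from below with about $\log m$ decoys, each of which looks like a green item when it arrives. After a green item does arrive, the adversary briefly continues the imitation. This leaves a number of candidates that is a power of $\log m$, and the construction repeats.

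For larger $k$, the adversary sometimes buries a green item among many similar red ones. This preserves more candidates, but gives the learner a chance to succeed. Balancing the two moves gives the next bound.

**Theorem 4.2 (Converse for many green items).** For every $\delta\in(0,1)$, all sufficiently large $n$, and all $1\le k\le n$,

$$p(n,k)\le\max\Big\{0,\,1-\frac{\log^*n}{k}\Big\}+2\delta .$$

*Proof.* See Appendix B. ∎

The algorithms rest on two lemmas. Both assume (1) and hold for every stream, so adaptivity does not affect them.

**Lemma 4.1 (Sieve).** The sieve flags at most $2K$ items. Each value is masked during at most an $\epsilon$ fraction of the interval.

*Proof.* See Appendix C. ∎

**Lemma 4.2 (Forecaster).** Each of the following sets has measure at most $\epsilon$:

(a) the times $t$ at which $z(t)$ exceeds the largest value arriving in $[t,1)$;

(b) for any given $v$, the times $t$ at which $v\in L(t)$, some value at least $v$ arrives in $[t-h,t)$, and $z(t)<v$.

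*Proof.* See Appendix D. ∎

Suppose a shortlist contains a value within the range of the green values. If a larger item has just arrived, the forecaster usually supplies a successful threshold. Otherwise, a green arrival usually puts such a value into the next shortlist. This gives the following guarantees, where $c,C>0$ are absolute constants.

**Theorem 4.3 (Few green items).** For $2\le k\le n$, take $J=k-1$ and $\epsilon=1/(128k^6)$ at every level. Running Algorithm 1 or Algorithm 2, each with probability $1/2$, succeeds with probability at least

$$\frac{c\,k^{-20}}{\log^{(k-1)}n}.$$

*Proof.* See Appendix E. ∎

**Theorem 4.4 (Many green items).** For $\log^*n\le k\le n$, take $J=\log^*n$, $\epsilon_j=k^{-3}$ for $j<J$, and $\epsilon_J=k^{-1/4}$. Algorithm 1 succeeds with probability at least

$$1-\frac{\log^*n}{k}-Ck^{-1/4}.$$

*Proof.* See Appendix F. ∎

For $k=1$, accepting at a uniformly chosen position in $[n]$ succeeds with probability at least $1/n$. Together with the four theorems, this gives our main result.

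**Corollary 4.1.** As $n\to\infty$, we have $p(n,k)=\Theta(1/\log^{(k-1)}n)$ for every fixed $k$, and

$$\max_{1\le k\le n}\Big|\,p(n,k)-\max\Big\{0,1-\frac{\log^*n}{k}\Big\}\Big|\longrightarrow0 .$$

The last bound is not optimized. Its purpose is to show that Theorem 4.1 requires adaptivity.

**Proposition 4.1 (Separation).** Against oblivious adversaries with $k=2$, success probability $c(\log^*n)^{-4}$ is achievable.

*Proof.* See Appendix G. ∎

## 5 Conclusions

We have determined the optimal success probability for selection under adaptive contamination, up to a constant factor for each fixed $k$ and up to a vanishing additive term for all $k$. The required number of clean items is unbounded, but grows only as $\log^*n$. One limitation is that the constants in Theorems 4.1 and 4.3 differ by a polynomial in $k$. Our converses also concern success probability only, and do not determine the optimal ratio for expected value.

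## A Proof of Theorem 4.1

We describe the construction in the generality needed for Theorem 4.2.

**States.** Each value is a nonnegative integer, its *site*, plus an independent uniform offset in $[0,1)$. All green items have the same site $\Theta$. The adversary ignores the offsets, so we treat them as coins of the learner. Call an acceptance a *hit* if its site is at least $\Theta$. Every success is a hit.

The adversary uses one phase per green item and announces some side information, which can only help the learner. A *state* consists of a time $s$, a number $j$ of remaining green items, and a set $S$ of $m$ positive sites. Given the learner's information, $\Theta$ is uniform on $S$, and the remaining green times are i.i.d. uniform on $(s,1)$ and independent of $\Theta$. We take $S=[m]$, using an increasing map of the nonnegative integers that sends $[m]$ onto $S$.

Fix $\rho\in(0,1]$. For the strategies below, whose parameters depend only on $(j,m)$, define

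$$V_j(m)=\sup_{\text{learners}}\big[\mathbb P(\text{hit})-(1-\rho)\mathbb P(\text{accept})\big].$$

The payoff ranges over an interval of length one, and $0\le V_j(m)\le1$. No items follow the last phase, so $V_0=0$. The overall success probability is at most $1-\rho+V_k(m)$.

**A geometric identity.** Let $G(\mu)$ be geometric on $\{1,2,\dots\}$ with mean $\mu$. Its generating function is $f_\mu(u)=u/(\mu-(\mu-1)u)$. If $\mu'=(1-\beta)\mu\ge1$, then

$$\frac{f_\mu(u)}{f_{\mu'}(u)}=\frac{\mu'-(\mu'-1)u}{\mu-(\mu-1)u}=1-\beta+\beta f_\mu(u).$$

Hence, with $B\sim\mathrm{Bern}(\beta)$ and independent variables on the right,

$$G(\mu)\overset{d}{=}B\,G(\mu)+G(\mu').\tag{2}$$

**The reference sequence.** A phase has integer parameters $b,Q\ge1$ and a parameter $\beta\in(0,1/2]$. Put

$$T=Qb,\qquad m_0=\lfloor(1-\rho)m\rfloor,\qquad\mu_i=(1-\beta)^{i-1-T}.$$

Draw independently $x_0$ uniform on $\{m_0,\dots,m-1\}$ and, for $i\in[T]$, variables $B_i\sim\mathrm{Bern}(\beta)$, $G_i\sim G(\mu_i)$, and $F_i$ uniform on $[m_0]$. If $m_0=0$, take $F_i=0$. Set

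$$x_i=x_{i-1}+B_iG_i,\qquad y_i=\begin{cases}x_i,&B_i=1,\\F_i,&B_i=0,\end{cases}\qquad x_\infty=x_T+1 .$$

Call this law $\mathsf P$. Note that $B_i=1$ exactly when $y_i>m_0$, and that $y_i<x_\infty$ for every $i$. Since $\mu_{T+1}=1$, backward induction using (2) gives

$$x_\infty-x_{i-1}\sim G(\mu_i),\quad\text{independently of }(x_0,y_1,\dots,y_{i-1}).\tag{3}$$

**One phase.** The adversary draws $T-1$ red times independently from the law of the next green arrival time. Together with that arrival, they form $T$ *rounds* in time order. The green round $I$ is uniform on $[T]$ and independent of the sorted times. There are two cases.

- *Upper case, $\Theta>m_0$.* Draw a reference sequence conditioned on $x_\infty=\Theta$. Show site $y_i$ in each round $i<I$. After the green arrival, continue the recursion from $x_I=\Theta$ with fresh randomness.
- *Lower case, $\Theta\le m_0$.* Draw an unconditioned reference sequence and show $y_i$ in each round $i<I$. After the green arrival, continue from $x_I=x_{I-1}$ with fresh randomness.

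This strategy satisfies Definition 2.1.

Group the rounds into $Q$ consecutive blocks of size $b$. The phase ends with the block containing $I$, and later red times are discarded. The adversary then announces the end of the phase and the case.

Let $\chi=1$ in the upper case and $\chi=0$ in the lower case, and set $B_I=\chi$. The new set $S'$, of size $m'$, consists of the sites shown in the rounds of this block with $B_i=\chi$. Call the phase *regular* if these sites are distinct and

$$m'\ge b\beta/2\ \text{ in the upper case},\qquad m'\ge b/4\ \text{ in the lower case}.\tag{4}$$

If the phase is not regular, or a second green item arrives during it, the adversary releases no more red items.

**Lemma A.1.** Suppose $b\beta\ge1$. There is a law for the outcome of the phase, under which the upper case has probability $1-m_0/m$, such that

$$V_j(m)\le\frac{\mu_1+b^2}{m}+\frac4{b\beta}+\frac4{\sqrt Q}+\mathbb E\big[V_{j-1}(m')\mathbf 1\{\text{regular}\}\big].$$

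*Proof.* We first make two changes to the experiment. Each alters the expected payoff by at most its total variation cost.

First, in the upper case, replace the uniform law of $\Theta$ by the law of $x_\infty$. The latter puts mass at most $1/(m-m_0)$ on each site. Its distance from the former is therefore $\mathsf P(x_\infty>m)\le\mu_1/(m-m_0)$. Weighted by the probability of the upper case, the cost is at most $\mu_1/m$.

Second, redraw any further green time that falls within the phase uniformly over the time after the phase. Condition on $I$ and the first green time $\tau$. The $T-I$ later red times are independent, each distributed as the minimum of $j$ uniform points in $(\tau,1)$. The second green time, if there is one, is the minimum of $j-1$ such points and is stochastically later. By exchangeability, it precedes the end of the block with probability at most $b/(T-I+1)$. The cost is at most

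$$\frac1T\sum_{u=1}^T\min\{1,b/u\}\le\frac1T\sum_{u=1}^T\sqrt{b/u}\le\frac2{\sqrt Q}.$$

In the changed experiment, extend the shown sequence hypothetically to all $T$ rounds. By (3) in the upper case, and directly in the lower case,

$$\text{given }I=i\text{ and }\chi,\text{ the sequence has law }\mathsf P(\cdot\mid B_i=\chi),\text{ and }\Theta=y_i.\tag{5}$$

Fix the sorted times and the learner's coins. Let $\sigma$ be the round in which the learner would accept if the end of the phase were never announced. We account for three contributions to the payoff.

*Acceptance before round $I$.* By (5), the event $\{\sigma<I\}$ is independent of $\chi$. On this event a hit requires the lower case, which has probability $m_0/m\le1-\rho$. The contribution is nonpositive.

*Acceptance from round $I$ to the end of its block.* Fix $\chi$, and let $q=\mathsf P(B_1=\chi)\ge\beta$. Let $Z_r$ count the rounds of block $r$ with $B_i=\chi$. Under $\mathsf P$, we have $Z_r\sim\mathrm{Bin}(b,q)$, so $\mathsf EZ_r^2\le2(bq)^2$. By (5), the probability that $\sigma$ and $I$ share a block is at most

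$$\frac{\mathsf E\max_rZ_r}{Tq}\le\frac{\sqrt{2Q}\,bq}{Tq}\le\frac2{\sqrt Q}.$$

*Acceptance after the phase.* By (5), given the observed sequence, the final block and $\chi$, the index $I$ is uniform over that block's rounds with $B_i=\chi$. Regularity is determined by these observations. After a regular phase, $\Theta$ is therefore uniform on $S'$, and the game is in a state with parameters $(j-1,m')$.

Given $\chi$, the number of these rounds is $1+\mathrm{Bin}(b-1,q)$. By Chebyshev's inequality, it is below $bq/2$ with probability at most $4/(b\beta)$. Sites can repeat only in the lower case, and this has total probability at most $b^2/m$. Adding all terms proves the lemma. ∎

**Choice of parameters.** Let $\Lambda=\log^{(k-1)}n$. We may assume $\Lambda\ge16$. Take $\rho=1$ and $\beta=1/2$, so only the upper case occurs. Define

$$T_1=\lfloor\Lambda/8\rfloor,\qquad T_{j+1}=16^{T_j+1}.$$

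Since $8T_{j+1}\le2^{8T_j}$, we have $8T_k\le n$. Use $T_j$ rounds when $j$ green items remain, and start with $m=4^{T_k}$. The stream has at most $\sum_jT_j\le n$ items.

For $j\ge2$, take $b=Q=4^{T_{j-1}+1}$. Suppose $m\ge4^{T_j}$. A regular phase leaves $m'\ge4^{T_{j-1}}$, and the error terms of Lemma A.1 total at most

$$\frac{2^{T_j}+T_j}{4^{T_j}}+\frac8b+\frac4{\sqrt b}\le\frac{13}{\sqrt b}=13\cdot2^{-T_{j-1}-1}.$$

For $j=1$, take $b=1$ and $Q=T_1$. A hit now requires $\sigma=I$. The first change in the proof of Lemma A.1 costs at most $2^{-T_1}$, and (5) gives

$$\mathbb P(\sigma=I)\le\frac2{T_1}\sum_i\mathsf P(\sigma=i)\le\frac2{T_1}.$$

Summing over the phases,

$$p(n,k)\le\frac2{T_1}+14\cdot2^{-T_1}\le\frac9{T_1}\le\frac{144}\Lambda.\qquad∎$$

## B Proof of Theorem 4.2

Let $J=\log^*n$. By monotonicity we may assume $k\ge J$. We may also assume $k\le J/\delta$, since otherwise the claimed bound exceeds one. In particular, $k\to\infty$ with $n$.

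Use the construction of Appendix A with $\rho=(1-\delta)J/k$, starting from $m=n$. The adversary gives up if $\log m<k^6$. Otherwise it takes

$$Q=k^4,\qquad b=\lfloor m^{1/3}\rfloor,\qquad\beta=\frac{\log m}{4Qb}.$$

For large $n$, we have $\beta\le1/2$ and $b\beta\ge1$, and the stream has at most $k^5n^{1/3}\le n$ items. Since $(1-\beta)^{-1}\le4^\beta$, we have $\mu_1\le\sqrt m$. The error terms of Lemma A.1 are thus $O(k^{-2})$. Iterating the lemma gives $V_k(n)\le O(1/k)+\pi$, where $\pi$ is the probability that a sequence of regular phases reaches $\log m<k^6$.

By (4), a regular lower phase leaves $m'\ge m^{1/4}$, and a regular upper phase leaves $m'\ge(\log m)/(8k^4)$. Put $D=8k^44^k$. For $u\le(1-\delta/2)J$ and large $n$,

$$\log^{(u)}n\ge2^{8^k}\ge4D^2,$$

because $\log^*(\log^{(u)}n)\ge\delta J/2$, whereas $\log^*(2^{8^k})=o(J)$.

Suppose $m\ge(\log^{(u)}n)/(2D)$ just after the $u$-th upper phase, as holds at the start with $u=0$. After any number of lower phases up to $k$, we still have

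$$\log m\ge\tfrac12\,4^{-k}\log^{(u+1)}n\ge2^{k-1}\ge k^6 .$$

The next upper phase then leaves $m'\ge(\log^{(u+1)}n)/(2D)$. By induction, giving up requires more than $(1-\delta/2)J$ upper phases.

Each phase is upper with conditional probability at most $\rho+1/m\le\rho+1/k$. The number of upper phases is therefore dominated by a binomial variable with mean $(1-\delta)J+1$. Chebyshev's inequality gives $\pi=o(1)$, uniformly in $k$. Hence

$$p(n,k)\le1-\rho+o(1)\le1-J/k+\delta+o(1).\qquad∎$$

## C Proof of Lemma 4.1

A flag requires $d\le N+1$, so $d\le2(N+1)$ at all times. The quantity $\log_2d$ rises by one at each flag and falls by at most one per period. There are therefore at most $K+1+\log(N+1)\le2K$ flags.

Fix a rank $y$. As long as $y>a$, define

$$\Delta=y-a,\qquad\phi=\max\{0,\lceil\log_2(d/\Delta)\rceil\}.$$

Initially $\phi=0$, and $y$ is masked exactly when $\phi\ge1$. A flag while $y$ is masked makes $a>y$ permanently. With at most one exception, every period in which $y$ is masked therefore ends with $y$ masked, and $\phi$ then falls by one.

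Only a flag of rank below $y$ can increase $\phi$. Such a flag has $d<\Delta$ and leaves $\Delta'\le\Delta-d$. If the new value $\phi'$ is positive, then $2d>\Delta'$, so $\Delta/\Delta'>3/2$. Consequently,

$$\phi'\le2+\log_2(\Delta/\Delta')\le5\log_2(\Delta/\Delta').$$

Since $\Delta$ is nonincreasing and lies in $[1,N+1]$, these increases total at most $5\log(N+1)$. Thus $y$ is masked in at most $6\log(N+1)\le\epsilon K$ periods. ∎

## D Proof of Lemma 4.2

Fix a grid $t_1,\dots,t_K$ and put $\eta=\epsilon/4$. By (1), $\ln(N+1)\le\eta^2K$. The experts updated in a round carry at most an $\eta$ fraction of the awake weight, so the total weight grows by a factor of at most $1+\eta^2$ per round.

If $E$ grid points belong to the set in (b), the expert with value $v$ is updated $E$ times. Hence

$$(1+\eta)^E\le(N+1)e^{\eta^2K}\le e^{2\eta^2K}.$$

Since $\ln(1+\eta)\ge\eta/2$, this gives $E\le\epsilon K$.

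For (a), let $\Phi_i$ be the weight, at the start of round $i$, of the experts whose value is at most $\max_{r\ge i}M_r$. Define $\Phi_{K+1}$ in the same way after the last round. This set of experts contains the awake ones and shrinks with $i$, so $\Phi_{i+1}\le(1+\eta^2)\Phi_i$. Some expert keeps the value $-\infty$, so $\Phi_{K+1}\ge1$.

If $t_i$ belongs to the set in (a), then $M_i\ge z(t_i)>\max_{r>i}M_r$. In that case $\Phi_i$ equals the awake weight. All awake experts with value at least $z(t_i)$ then leave the set, including every updated expert. Thus $\Phi_{i+1}\le(1-\eta)\Phi_i$. If there are $E'$ such rounds, then

$$1\le(N+1)e^{\eta^2K-\eta E'},$$

so $E'\le2\eta K\le\epsilon K$. Integrating both counts over $t_1\in[0,1/K)$ completes the proof. ∎

## E Proof of Theorem 4.3

We first establish several facts that are also used for Theorem 4.4. Throughout, $\epsilon_j=\epsilon$ for $j<J$.

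**List sizes.** Put $\ell_j=\log(N_j+1)$ and $A=11+4\log_2(1/\epsilon)$. For $j<J$, we have $K_j\le17\epsilon^{-2}\ell_j$, so $\ell_{j+1}\le2\log_2\ell_j+A$. For $x\ge1$, we also have $\log_2(2x+3A)\le\log x+A$. Induction gives

$$\ell_j\le2\log^{(j)}n+3A\qquad(j\le J).\tag{6}$$

**Green arrivals.** Call a random set $X\subseteq[0,1)$ *predictable* if membership of $t$ is a measurable function of $t$, the adversary's coins and green values, and the green arrivals strictly before $t$.

**Lemma E.1.** If $X$ is predictable, then $\mathbb P(\tau_i\in X)\le2\sqrt{\mathbb E|X|}$ for each $i$. Among any $k'$ specified green items, the expected number arriving in $X$ is at least $k'\,\mathbb E|X|-2\sqrt{k'}$.

*Proof.* Let $X_i$ be the set obtained when green item $i$ never arrives. It is independent of $\tau_i$ and agrees with $X$ on $[0,\tau_i]$. Therefore

$$\mathbb P(\tau_i\in X)=\mathbb E|X_i|=\mathbb E\int_X\frac{\mathbf 1\{\tau_i\ge t\}}{1-t}\,dt .$$

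Splitting the integral at $1-u$ bounds it by $\mathbb E|X|/u+u$. Optimizing $u$ gives the first claim.

For the second, sum the identity over the $k'$ items. The summed integrand has mean $k'$ and standard deviation at most $\sqrt{k'/(1-t)}$. The integral of this bound over $[0,1)$ is $2\sqrt{k'}$. ∎

**Progress of the shortlists.** Fix a green value $\gamma$, and call the values in $[\theta,\gamma]$ *interior*. Let $s_j$ be the time at which $L_j$ first receives an interior value $v_j$, with $s_j=\infty$ if it never does. The lists are nested, so $s_1\le\dots\le s_J$. Define the level

$$\lambda(t)=\#\{j\le J:s_j<t\}.$$

We classify each time $t$, writing $j=\lambda(t)$.

- It is *covered* if $j\ge1$ and a value above $\gamma$ arrives in $[t-h_j,t)$.
- It is *exceptional* if $1\le j<J$ and either $t\le s_j+h_j$ or some green value is masked in the level-$j$ sieve, before any arrival at $t$ is processed.
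- It is *productive* if $j<J$ and it is neither covered nor exceptional.

The corresponding sets $\mathcal C,\mathcal E,\mathcal P$ are predictable. Lemma 4.1 and the bound $h_j\le\epsilon$ for $j<J$ give

$$|\mathcal E|\le(J-1)(k+1)\epsilon.\tag{7}$$

Apply Lemma 4.2(b) to each $v_j$. Outside a set of measure $\sum_j\epsilon_j$, every covered time has $\max_jz_j(t)\ge\theta$. By Lemma 4.2(a), outside a further set of measure $\sum_j\epsilon_j$, a later item meets this threshold. Algorithm 1 draws its time independently of the stream, so

$$\mathbb P(\text{Algorithm 1 succeeds})\ge\mathbb E|\mathcal C|-2\sum_{j\le J}\epsilon_j.\tag{8}$$

**Lemma E.2.** If an interior green item arrives at a productive time $t$ with $\lambda(t)=j$, then $s_{j+1}=t$.

*Proof.* The case $j=0$ is immediate. Otherwise, let $g$ be the green value, and let $s$ be the start of the current level-$j$ slot. Then $s>t-h_j>s_j$, so $v_j\in L_j(s)$.

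Since $g$ is unmasked, the sieve flags, at or before $t$, a value $x$ whose rank is at least that of $g$. Since $t$ is not covered and $g\le\gamma$, we have $x\le\gamma$.

If $v_j\le x$, the lower neighbor of $x$ lies in $[v_j,x]$ and is interior. If $v_j>x$, the upper neighbor of $x$ is at most $v_j$. It also exceeds $g$, by the comparison of ranks, so it is interior. In either case $s_{j+1}\le t$, and $\lambda(t)=j$ gives equality. ∎

**Completing the proof.** Take $\gamma=g_1$ and $\delta=1/(32k^4)$, so that $\epsilon=\delta/(4k^2)$. If $\mathbb E|\mathcal C|\ge\delta$, then (8) shows that Algorithm 1 succeeds with probability at least $\delta/2$, which suffices.

Suppose instead that $\mathbb E|\mathcal C|<\delta$. Let $\mathcal E'$ consist of the times in $(s_J,s_J+\epsilon]$ and the times at which $g_1$ is masked in step 2 of Algorithm 2. This set is predictable and has measure at most $2\epsilon$. By (7), the set $X=\mathcal C\cup\mathcal E\cup\mathcal E'$ has $\mathbb E|X|\le2\delta$. By Lemma E.1, some green item arrives in $X$ with probability at most $2k\sqrt{2\delta}=1/(2k)$.

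The item $g_1$ is the last green item to arrive with probability $1/k$. Hence, with probability at least $1/(2k)$, it arrives last and no green item arrives in $X$. We work on this event.

By Lemma E.2, the first $k-1$ green items raise the level to $J$. Since $\tau_1\notin\mathcal E'$, the sieve running in step 2 at time $\tau_1$ has $v_J$ in its list and does not mask $g_1$. It therefore flags an item whose rank is at least that of $g_1$. As $g_1\ge v_J$, this item has value at least $v_J\ge\theta$.

Step 2 flags at most $2K_J/\epsilon$ items, and $R$ is independent of the stream. Algorithm 2 thus succeeds with probability at least

$$\frac{\epsilon}{4kK_J}\ge\frac{\epsilon^3}{68k\,(2\log^{(k-1)}n+3A)},$$

by (6). Since $\epsilon^3=\Theta(k^{-18})$ and $A=O(\log k)$, the theorem follows. ∎

## F Proof of Theorem 4.4

We may assume that $k$ exceeds an absolute constant. Let $r=\lceil k^{3/4}\rceil$, and use the definitions of Appendix E with $\gamma=g_{r+1}$. There are $k'=k-r$ interior green items. Every uncovered time is exceptional, productive, or has level $J$. We bound these three sets in turn.

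First, (7) and $J\le k$ give $|\mathcal E|=O(1/k)$.

Second, Lemma E.2 shows that at most $J$ interior green items arrive in $\mathcal P$. Lemma E.1 then gives

$$\mathbb E|\mathcal P|\le\frac{J+2\sqrt{k'}}{k'}\le\frac Jk+O(k^{-1/4}).$$

Third, a time $t\ge h_J$ of level $J$ is covered whenever one of $g_1,\dots,g_r$ arrives in $[t-h_J,t)$. The uncovered times of level $J$ therefore have expected measure at most $h_J+e^{-rh_J}$. By (6), $\ell_J=O(\log k)$, so $\sqrt k\le K_J=O(\sqrt k\log k)$. This expected measure is thus $O(k^{-1/4})$.

Consequently, $\mathbb E|\mathcal C|\ge1-J/k-O(k^{-1/4})$. Since $\sum_j\epsilon_j=O(k^{-1/4})$, inequality (8) completes the proof. ∎

## G Proof of Proposition 4.1

Let $J=\log^*n+1$ and $\epsilon=1/(100J)$. Let $N_1$ be the least power of two that is at least $8n$. Let $N_{j+1}$ be the smaller of $N_j$ and the least power of two that is at least $16\epsilon^{-2}\log(N_j+1)$. The induction for (6) applies to this sequence and gives $N_J=O(J^2\log J)$.

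At level $j$, divide $[0,1)$ into $N_j$ equal slots. A list $S_j$ receives the maximum of each nonempty slot when that slot ends.

Fix the red items and condition on $\tau_1\ge1/2$. Let $D_j$ be the union of the level-$j$ slots in $[0,1/2)$ that contain a value above $\theta=g_2$. By obliviousness, these sets do not depend on $\tau_2$. They increase with $j$, and $|D_1|\le1/8$. If $\tau_2\in[0,1/2)\setminus D_j$, then $\theta$ enters $S_j$.

Suppose $|D_J|\le1/4$. At time $1/2$, take as threshold the maximum of a uniformly chosen past slot of level $J$. It equals $\theta$ with probability at least $1/(4N_J)$. In that case the learner succeeds, because $g_1$ is still to come.

Otherwise, $|D_{j+1}\setminus D_j|\ge1/(8J)$ for some $j$. Then $N_{j+1}<N_j$, so the forecaster with list $S_j$ and $K=N_{j+1}$ satisfies (1). Let $h=1/K\le\epsilon$.

With probability at least $1/(16J)$, the time $\tau_2$ lies in the earlier half, by measure, of $D_{j+1}\setminus D_j$. The slots of $D_{j+1}$ after the one containing $\tau_2$ then have total length at least $1/(16J)-h$. In every second such slot, choose an arrival time $x$ of a value above $\theta$. The intervals $(x,x+h]$ are disjoint and lie after $\theta$ enters $S_j$. By Lemma 4.2, using the forecast at a uniform time as the threshold then succeeds with probability at least

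$$\frac1{32J}-\frac h2-2\epsilon\ge\frac1{160J}.$$

Choosing uniformly among these $J$ strategies gives success probability $\Omega(1/(J^3\log J))$. ∎
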